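# A Short Convergence Proof for a Projection Method for Monotone Nonlinear Equations

Claude

*Autonomous unpublished manuscript*

**Abstract.** Kumam, Vigo-Aguiar and Kumam proposed a projected conjugate gradient method for nonlinear equations with convex constraints. We give a short, self-contained proof of its global convergence theorem: if a continuous monotone mapping on $\mathbb R^n$ has a zero in the closed convex constraint set, then every infinite sequence generated by the method converges to such a zero. The proof needs no sufficient descent lemma, no lower estimate of the directions and no analysis of rejected steps. It obtains descent at a cluster point from the line search of the preceding iteration. Lipschitz continuity is not required, and every value $\sigma>0$ of the method's parameter is covered, whereas the original argument needs $\sigma>1$.

**Keywords:** Derivative-free method; Global convergence; Monotone equations; Projection method

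**MSC:** 90C56; 90C30; 65H10

## 1. Introduction

Let $\mathcal F:\mathbb R^n\to\mathbb R^n$ be a continuous monotone mapping, and let $\mathcal C\subseteq\mathbb R^n$ be nonempty, closed and convex. This paper concerns the problem

$$\mathcal F(x)=0,\qquad x\in\mathcal C, \tag{1}$$

which arises, for instance, from variational inequalities and in sparse signal recovery.

Many derivative-free methods for (1) come from the hyperplane projection method of Solodov and Svaiter [10] and its constrained version [11]. A line search finds a hyperplane separating the iterate from the solutions. The iterate is then moved towards this hyperplane and projected onto $\mathcal C$. General convergence theories, based on conditions or safeguards for the search directions, are given in [4, 6, 7].

Kumam, Vigo-Aguiar and Kumam [8] combined this scheme with a variant of a conjugate gradient parameter of Zhu, Zhang and Wang [12]. Their main result [8, Theorem 2.5] states that, if (1) is solvable and $\mathcal F$ is also Lipschitz continuous, then $\liminf_k\|\mathcal F(x_k)\|=0$ and the iterates converge to a solution. The proof uses four lemmas, starting from the sufficient descent estimate

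$$\mathcal F(x_k)^Td_k\le-(1-1/\sigma)\|\mathcal F(x_k)\|^2 .$$

This gives descent only when $\sigma>1$, although [8] allows any $\sigma>0$ and reports experiments with $\sigma=0.8$.

For related methods, Lipschitz continuity is known to be unnecessary [2, 5, 6]. The shortest argument we know of is the one in [5, Theorem 1] and [6, Theorem 4.1], which also starts from sufficient descent. Assuming that the residuals stay away from zero, it bounds the directions from below, deduces that the step sizes vanish, and passes to the limit at the last rejected step. A further subsequence then yields convergence of the iterates [6].

In this paper we remove the sufficient descent estimate and the steps built on it. The vector $d_k+\mathcal F(x_k)$ is a nonnegative multiple of $d_{k-1}$, and the preceding line search has already checked that $\mathcal F(z_{k-1})^Td_{k-1}\le0$ at its trial point $z_{k-1}$. Since $x_k-z_{k-1}\to0$, this sign is enough to show that a cluster point is a solution. The proof uses one subsequence, involves only steps that pass the line search test, and is the same for all $\sigma>0$.

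Several ingredients are classical. The distance estimate (9) is that of [10, 11]. Lemma 2.1 is a familiar device for Armijo-type rules [9], and Lemma 2.2 adapts the descent induction of Dai and Yuan [1]. In smooth minimization it is well known that a nonnegative conjugate gradient parameter gives descent if the slope along the old direction is nonpositive at the new iterate [3]. Our contribution is to use this sign at the old trial point and transfer it to the iterates in the limit. We have not found this step in earlier work on (1).

Section 2 states the method and proves its convergence, and Section 3 concludes. Numerical results for the method can be found in [8].

## 2. Algorithm and Convergence Result

We write $\|\cdot\|$ for the Euclidean norm and $P_{\mathcal C}$ for the nearest-point projection onto $\mathcal C$. The projection fixes the points of $\mathcal C$ and satisfies

$$\|P_{\mathcal C}(a)-P_{\mathcal C}(b)\|\le\|a-b\|,\qquad a,b\in\mathbb R^n. \tag{2}$$

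Put $\mathcal F_k=\mathcal F(x_k)$ and $y_{k-1}=\mathcal F_k-\mathcal F_{k-1}$. The directions of [8] are

$$d_0=-\mathcal F_0,\qquad d_k=-\mathcal F_k+\beta_kd_{k-1}\quad(k\ge1), \tag{3}$$

with

$$\beta_k=\frac{\|\mathcal F_k\|^2-\max\left\{0,\ \dfrac{(\mathcal F_k^Td_{k-1})^2\,|\mathcal F_k^T\mathcal F_{k-1}|}{\|\mathcal F_k\|\,\|\mathcal F_{k-1}\|\,\|d_{k-1}\|^2}\right\}}{\|d_{k-1}\|\max\{\|y_{k-1}\|,\ \sigma\|\mathcal F_k\|\}}. \tag{4}$$

By the Cauchy–Schwarz inequality the numerator lies in $[0,\|\mathcal F_k\|^2]$, so

$$\beta_k\ge0,\qquad \beta_k\|d_{k-1}\|\le\frac{\|\mathcal F_k\|^2}{\max\{\|y_{k-1}\|,\ \sigma\|\mathcal F_k\|\}}\le\frac{\|\mathcal F_k\|}{\sigma}. \tag{5}$$

**Algorithm 1** (PCGA-SNE [8]).

**Input.** Choose $x_0\in\mathcal C$, $r\in(0,1)$, $m\in(0,2)$ and $\zeta,\mu,\sigma>0$. Let $\Gamma=\{\mu r^w: w=0,1,2,\dots\}$ and $k=0$.

**Step 0.** Stop if $\mathcal F_k=0$. Otherwise form $d_k$ by (3).

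**Step 1.** Let $\gamma_k$ be the largest $\gamma\in\Gamma$ for which

$$-\mathcal F(x+\gamma d)^Td\ \ge\ \zeta\gamma\,\|\mathcal F(x+\gamma d)\|\,\|d\|^2 \tag{6}$$

holds at $(x,d)=(x_k,d_k)$.

**Step 2.** Put $z_k=x_k+\gamma_kd_k$.

**Step 3.** Stop if $z_k\in\mathcal C$ and $\mathcal F(z_k)=0$. Otherwise put

$$x_{k+1}=P_{\mathcal C}\left[x_k-m\,\frac{\mathcal F(z_k)^T(x_k-z_k)}{\|\mathcal F(z_k)\|^2}\,\mathcal F(z_k)\right]. \tag{7}$$

**Step 4.** Increase $k$ by one and go to Step 0.

The last factor $\mathcal F(z_k)$ in (7) is missing from the displayed algorithm in [8] but is present in the analysis there. The symbol $y_{k-1}$, left undefined in [8], has been given its usual meaning. As is customary for an asymptotic statement, the stopping tolerance is zero, so a run that stops has found a solution. Formula (7) presupposes $\mathcal F(z_k)\ne0$, here as in [8]; Remark 2.4 treats the exceptional case.

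**Assumption 1.**

(A1) The solution set $\mathcal C^*=\{p\in\mathcal C:\mathcal F(p)=0\}$ is nonempty.

(A2) $\mathcal F$ is continuous, and $(\mathcal F(x)-\mathcal F(y))^T(x-y)\ge0$ for all $x,y\in\mathbb R^n$.

These are the hypotheses of [8], with Lipschitz continuity weakened to continuity.

**Lemma 2.1.** *Let $\mathcal F$ be continuous and $\mathcal F(\bar x)^T\bar d<0$. Then there is a $\gamma\in\Gamma$ that satisfies (6) strictly for all $(x,d)$ near $(\bar x,\bar d)$.*

*Proof.* Both sides of (6) are continuous in $(x,d,\gamma)$, and the inequality is strict at $(\bar x,\bar d,0)$. It is therefore strict near that point, and $\Gamma$ contains arbitrarily small numbers. ∎

The next lemma serves only to show that Steps 0 and 1 can be carried out. The convergence proof does not use it.

**Lemma 2.2.** *Let $\mathcal F$ be continuous and $\sigma>0$. Whenever Algorithm 1 reaches an iterate with $\mathcal F_k\ne0$, the direction $d_k$ is defined, $\mathcal F_k^Td_k<0$, and $\gamma_k$ exists.*

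*Proof.* We have $\mathcal F_0^Td_0=-\|\mathcal F_0\|^2<0$. Let $k\ge1$ and suppose $\mathcal F_{k-1}^Td_{k-1}<0$. Then the denominators in (4) are nonzero. If $\beta_k=0$, then $\mathcal F_k^Td_k=-\|\mathcal F_k\|^2<0$. If $\beta_k>0$, then

$$\mathcal F_k^Td_k=\big(\beta_ky_{k-1}^Td_{k-1}-\|\mathcal F_k\|^2\big)+\beta_k\mathcal F_{k-1}^Td_{k-1}<0,$$

because the bracket is nonpositive by (5). In each case Lemma 2.1 shows that $\gamma_k$ exists. ∎

**Theorem 2.3.** *Let Assumption 1 hold, let $\sigma>0$, and let $\{x_k\}$ be an infinite sequence generated by Algorithm 1. Then $\{x_k\}$ converges to a solution of (1), and $\lim_{k\to\infty}\|\mathcal F(x_k)\|=0$.*

*Proof.* Put $u_k=\mathcal F(z_k)/\|\mathcal F(z_k)\|$ and $t_k=u_k^T(x_k-z_k)$, so that $x_{k+1}=P_{\mathcal C}[x_k-mt_ku_k]$. For every $p\in\mathcal C^*$,

$$\zeta\|x_k-z_k\|^2\le t_k\le u_k^T(x_k-p). \tag{8}$$

The first inequality is (6) multiplied by $\gamma_k/\|\mathcal F(z_k)\|$. The second holds because monotonicity gives $u_k^T(z_k-p)\ge0$. By (2) and (8),

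$$\|x_{k+1}-p\|^2\le\|x_k-p-mt_ku_k\|^2\le\|x_k-p\|^2-m(2-m)t_k^2. \tag{9}$$

Hence $\{x_k\}$ is bounded and $t_k\to0$. It follows that $x_k-z_k\to0$ by (8), and that $\|x_{k+1}-x_k\|\le mt_k\to0$ by (2), since $x_k\in\mathcal C$.

By (3), (5) and continuity, $\{d_k\}$ is bounded too. Choose an infinite index set $K$ along which $(x_k,d_k)\to(\bar x,\bar d)$. Then $\bar x\in\mathcal C$, and $z_{k-1}\to\bar x$ along $K$. Since $\beta_k\ge0$, the test (6) at iteration $k-1$ gives

$$\mathcal F(z_{k-1})^T(d_k+\mathcal F_k)=\beta_k\,\mathcal F(z_{k-1})^Td_{k-1}\le0. \tag{10}$$

In the limit along $K$, this becomes $\mathcal F(\bar x)^T\bar d\le-\|\mathcal F(\bar x)\|^2$.

If $\mathcal F(\bar x)\ne0$, then $\bar d\ne0$, and Lemma 2.1 provides a $\gamma\in\Gamma$ with $\gamma_k\ge\gamma$ for all large $k\in K$. This contradicts $\gamma_kd_k=z_k-x_k\to0$. So $\bar x\in\mathcal C^*$.

By (9) with $p=\bar x$, the sequence $\|x_k-\bar x\|$ is nonincreasing, and it tends to zero along $K$. Therefore $x_k\to\bar x$ and $\mathcal F(x_k)\to0$. ∎

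**Remark 2.4.** If $z_k$ is a zero of $\mathcal F$ outside $\mathcal C$, then (7) is undefined. This case is not discussed in [8]. It is avoided by letting Step 1 skip such trial points, which changes no run that was already well defined. All three proofs remain valid, because the step supplied by Lemma 2.1 satisfies (6) strictly and so never lands on a zero of $\mathcal F$. With this rule and Assumption 1, every run either stops at a solution or converges to one.

**Remark 2.5.** The proof of Theorem 2.3 uses formula (4) only to know that $\beta_k\ge0$ and that $\{d_k\}$ is bounded. Under Assumption 1, its conclusion therefore holds for any infinite run with these two properties, however the parameters $\beta_k$ in (3) are chosen.

## 3. Conclusion

The convergence theorem of [8] follows from the classical distance estimate (9), the sign relation (10) and the continuity of the line search test. The argument applies to every continuous monotone mapping with a zero in $\mathcal C$. It covers all $\sigma>0$, including the value $\sigma=0.8$ used in the experiments of [8].

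## References

[1] Y. H. Dai and Y. Yuan, A nonlinear conjugate gradient method with a strong global convergence property, SIAM J. Optim., 10 (1999), 177–182.

[2] D. Feng, M. Sun, and X. Wang, A family of conjugate gradient methods for large-scale nonlinear equations, J. Inequal. Appl., 2017 (2017), Article 236.

[3] J. C. Gilbert and J. Nocedal, Global convergence properties of conjugate gradient methods for optimization, SIAM J. Optim., 2 (1992), 21–42.

[4] M. L. N. Gonçalves and T. C. Menezes, A framework for convex-constrained monotone nonlinear equations and its special cases, preprint, Optimization Online, 2021.

[5] K. Hamiss, M. Alshahrani, and M. N. Syed, Spectral conjugate gradient projection methods for large-scale monotone equations without Lipschitz continuity, arXiv:2605.15570, 2026.

[6] J. Jin, H. Wang, and K. Deng, Anderson acceleration of derivative-free projection methods for constrained monotone nonlinear equations, arXiv:2403.14924, 2024.

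[7] M. Kimiaei, S. Shabani, and M. Breuß, Subspace methods for min-max problems, arXiv:2609.17375, 2026.

[8] W. Kumam, J. Vigo-Aguiar, and P. Kumam, Projection method for solving large-scale system of nonlinear equations, Nonlinear Convex Anal. Optim., 2 (2023), 93–112.

[9] E. Polak, Computational Methods in Optimization: A Unified Approach, Academic Press, 1971.

[10] M. V. Solodov and B. F. Svaiter, A globally convergent inexact Newton method for systems of monotone equations, in Reformulation: Nonsmooth, Piecewise Smooth, Semismooth and Smoothing Methods, Springer, 1998, 355–369.

[11] C. Wang, Y. Wang, and C. Xu, A projection method for a system of nonlinear monotone equations with convex constraints, Math. Methods Oper. Res., 66 (2007), 33–46.

[12] Z. Zhu, D. Zhang, and S. Wang, Two modified DY conjugate gradient methods for unconstrained optimization problems, Appl. Math. Comput., 373 (2020), 125004.
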